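\documentclass[12pt]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\Nb{{\mathcal O}}
\def\e{{\epsilon}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\Large\bf On the geometry of query instability:\\[1mm]
the dimensionality curse without\\[1mm] Gaussian concentration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip .8cm
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}

\begin{quote}
{\footnotesize\noindent
Pestov showed that Gaussian decay of the concentration function $\alpha$
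of a query domain forces a typical query to have exponentially many
$(1+\e)$-approximate nearest neighbours in a weakly homogeneous dataset,
unless all data points qualify. We determine what survives if only one
value of the concentration function is known,
$\alpha(O(1/\sqrt n))\leq 1/10$, and the typical distances from queries to
data are of order one. In a general metric space the guaranteed number of
neighbours is $\exp(\Theta(\e\sqrt n))$. In a Euclidean space of any
dimension it is $\exp(\Theta(\e^2n/\log(1/\e)))$. For small fixed $\e$ and
large $n$, these orders are attained by expander graphs and by the simplex
of histograms respectively. For metrics of negative type, including the
$\ell_1$ and Hamming distances, we prove the lower bound $\exp(c\e^4n)$.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}

\begin{quote}{\footnotesize
Similarity search, query instability, concentration of measure, intrinsic
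dimension, metrics of negative type}
\end{quote}
\vskip .4cm
\hrule
\vskip 1cm

\section{Introduction}

A nearest neighbour is of little use when a great many other data points
are almost as close to the query. Beyer et al.\ \cite{BGRS} established this
effect under probabilistic assumptions on the data; see also \cite{G}.
Pestov \cite{P} derived it from geometry. Let queries be drawn from a metric
space $\Omega$ with concentration function $\alpha$, let $d_X(q)$ be the
distance from a query $q$ to the dataset $X$, and let $M$ be a median of
$d_X$. Suppose $X$ is weakly homogeneous, meaning that all data points have
nearly the same median distance to a query. Then for most $q$ the ball of
radius $(1+\e)d_X(q)$ about $q$ holds at least
\begin{equation}
\min\left\{|X|,\ \tfrac12\alpha(M\e/6)^{-1/2}\right\}
\label{old}
\end{equation}
data points \cite[Theorem 5.1]{P}. If $\alpha(r)\leq C\exp(-cr^2n)$ (a normal
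L\'evy family) and $M$ is of order one, the second term is exponential in
$\e^2n$.

The bound (\ref{old}) depends on the far tail of $\alpha$, and Gaussian decay
of that tail is a strong requirement. It fails for the simplex of all
histograms with $n$ bins, where (\ref{old}) gives at most
$\exp(C\e\sqrt n)$. A spectral gap of order $n$ guarantees only
$\alpha(r)\leq C\exp(-cr\sqrt n)$ \cite{GrM}. The {\it concentration
dimension} $\dim_\alpha=(2\int_0^1\alpha)^{-2}$, later proposed as an
indicator of the dimensionality curse \cite{P2}, says still less about the
tail: from $\dim_\alpha\geq n$ and (\ref{old}) one gets about $n^{1/4}$
neighbours.

We ask how many neighbours remain if the tail hypothesis is dropped
altogether. Our only concentration assumption is
\begin{equation}
\alpha(C_0/\sqrt n)\leq 1/10,
\label{weak}
\end{equation}
which holds in all the situations just listed. Suppose also that $X$ is
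weakly homogeneous, and that $M$ and the median distances from queries to
data points are of order one. We prove that for large $n$, outside a set of
queries of measure $2\alpha(M\e/6)$, the ball of radius $(1+\e)d_X(q)$ holds
either all of $X$ or at least the following number of points.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Metric & Lower bound & Matching example\\
\hline
arbitrary & $\exp(c\e\sqrt n)$ & expander graphs\\
negative type & $\exp(c\e^4n)$ & simplex (in $n$ only)\\
Euclidean & $\exp(c\e^2n/\log(1/\e))$ & simplex\\
\hline
\end{tabular}
\end{center}

\noindent
The examples match up to the constant in the exponent, for small fixed $\e$
and $n\to\infty$. Thus in Euclidean space, whatever the ambient dimension
and the shape of the query distribution, giving up Gaussian tails costs
exactly a factor of order $\log(1/\e)$ in the exponent. In a general metric
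space it costs a square root. Theorem \ref{main} is a non-asymptotic version
which also covers inhomogeneous datasets.

The closest results outside similarity search are the structure theorem of
Arora, Rao and Vazirani \cite{ARV} and its descendants. They show that a
concentrated space of negative type has large cardinality, a large doubling
constant \cite{NRS}, or large volume growth between radii $r$ and $19r$,
where $r$ is small compared with the typical distance \cite{CNR}. The same
contrast between $n$ and $\sqrt n$ appears there. Counting near neighbours
requires the radii $r$ and $(1+\e)r$, with $r$ possibly equal to the typical
distance, and we use different arguments. A logarithmic loss related to ours
occurs in the comparison of log-concave and Gaussian vectors by Eldan and
Lehec \cite{EL}.

In the Euclidean case we construct a random walk on the queries. It forgets
its starting point in $O(\log(1/\e))$ steps, and yet, if near neighbours are
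few, the initial nearest neighbour stays near throughout. The construction
borrows three known devices: adding Gaussian noise and resampling
\cite{LST}, releasing only those items whose noisy score passes a threshold,
as in differential privacy \cite{DR}, and the forward--backward decomposition
of a reversible process \cite{LZ,NPSS}.

\section{Workloads and metrics}

We use the model of \cite{P}. A {\it workload} $(\Omega,d,\mu,X)$ consists of
a metric space $(\Omega,d)$, which we take to be complete and separable, a
Borel probability measure $\mu$ on it, and a finite non-empty set
$X\subseteq\Omega$. Write $\Nb_r(A)=\{q\colon d(q,A)<r\}$. The concentration
function is
\[\alpha(r)=\sup\{1-\mu(\Nb_r(A))\colon \mu(A)\geq 1/2\}.\]
All sets and maps are Borel, and logarithms are natural. For a 1-Lipschitz
function $f$,
\begin{equation}
\mu\{f\leq a\}\geq 1/2\quad\Longrightarrow\quad
\mu\{f\geq a+r\}\leq\alpha(r).
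\label{lip}
\end{equation}
If every 1-Lipschitz function has variance at most $v$, then
\begin{equation}
\alpha(r)\leq 2v/r^2,
\label{var}
\end{equation}
because the variance of $d(\cdot,A)$ is at least
$r^2\mu(A)(1-\mu(\Nb_r(A)))$.

Let $M$ be a median of $d_X=d(\cdot,X)$, so that both $\{d_X\leq M\}$ and
$\{d_X\geq M\}$ have measure at least $1/2$. For $x\in X$ let $R_x$ be the
largest median of $d(\cdot,x)$. Put
\[R=\min_{x\in X}R_x,\qquad X_\tau=\{x\in X\colon R_x\leq R+\tau\}.\]
Since $d_X\leq d(\cdot,x)$ for each $x$, we have $M\leq R$. The dataset is
{\it weakly $\tau$-homogeneous} \cite{P} if any two of the numbers $R_x$
differ by less than $\tau$. In that case $X_\tau=X$.

We call $\Omega$ {\it Euclidean} if it is isometric to a subset of a Hilbert
space. It has {\it negative type} if $d(p,q)=|\phi(p)-\phi(q)|^2$ for some
map $\phi$ into a Hilbert space. Subsets of $\ell_p$ with $1\leq p\leq2$ have
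negative type \cite{S}. In particular, so do Euclidean domains and Hamming
cubes.

\section{From concentration to expansion}

\begin{defin}
A metric space $W$ with a probability measure $\nu$ is {\it $s$-expanding}
if $\nu(\Nb_{2s}(A))\geq\frac32\nu(A)$ whenever $\nu(A)\leq1/2$.
\end{defin}

One value of $\alpha$ says nothing about small sets, but the offending sets
can be removed. The argument is the standard way of extracting an expander
from a graph, cf.\ \cite{K}.

\begin{lemma}
\label{prune}
Let $\alpha(s)\leq1/10$ and $\mu(G)\geq3/5$. Then some $W\subseteq G$ with
$\mu(W)\geq1/2$ is $s$-expanding for the normalised restriction $\nu$ of
$\mu$.
\end{lemma}

\begin{proof}
If $\mu(A)>1/10$, then $\mu(\Nb_s(A))>1/2$, since the $s$-neighbourhood of
the complement of $\Nb_s(A)$ misses $A$. Therefore
\begin{equation}
\mu(A)>1/10\quad\Longrightarrow\quad\mu(\Nb_{2s}(A))\geq 9/10.
\label{big}
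\end{equation}
For $A\subseteq G$ write $A^+=\Nb_{2s}(A)\cap G$. Call $A$ {\it poor} if
$\mu(A)\leq1/10$ and $\mu(A^+)\leq\frac32\mu(A)$. The empty set is poor, and
so is the union of an increasing sequence of poor sets. By exhaustion there
is a poor set $B$ with no poor superset of greater measure. Put
$W=G\setminus B$, so that $\mu(W)\geq1/2$.

Let $A\subseteq W$ with $0<\mu(A)\leq\mu(W)/2$. If $\mu(A)>1/10$, then by
(\ref{big})
\[\mu(A^+\cap W)\geq\mu(W)-\tfrac1{10}\geq\tfrac45\mu(W)\geq\tfrac32\mu(A).\]
Suppose that $\mu(A)\leq1/10$ and $\mu(A^+\cap W)<\frac32\mu(A)$. As
$(A\cup B)^+\subseteq B^+\cup(A^+\cap W)$, we get
\[\mu((A\cup B)^+)\leq\tfrac32\mu(A\cup B)\leq\tfrac3{10}<\mu(G)-\tfrac1{10}.\]
By (\ref{big}), $\mu(A\cup B)\leq1/10$. So $A\cup B$ is poor, contrary to
the choice of $B$.
\end{proof}

\begin{lemma}
\label{tail}
Let $f$ be a 1-Lipschitz function on an $s$-expanding space $(W,\nu)$. Then
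$\Var f\leq64s^2$. If $\nu\{f>a\}\leq1/2$, then $\int f\,d\nu\leq a+3s$ and
\[\nu\{f>a+2js\}\leq(2/3)^j\,\nu\{f>a\},\qquad j=0,1,2,\dots\]
\end{lemma}

\begin{proof}
The displayed inequality follows by induction from the inclusion
$\Nb_{2s}(\{f>b+2s\})\subseteq\{f>b\}$. Summing it gives
\begin{align*}
\int(f-a)_+\,d\nu&\leq s\sum_{j\geq0}(2/3)^j=3s,\\
\int(f-a)_+^2\,d\nu&\leq2s^2\sum_{j\geq0}(2j+1)(2/3)^j=30s^2.
\end{align*}
For the variance, apply the last bound to $f$ and $-f$ at a median.
\end{proof}

\section{Expansion and lists of neighbours}

In this section $(W,\nu)$ is an $s$-expanding Borel subset of a complete
separable metric space, and $t\geq100s$. A bar denotes the $\nu$-mean.

\begin{defin}
A finite family $(f_x)_{x\in Z}$ of 1-Lipschitz functions on $W$ is
{\it $(t,N)$-selective} if
\begin{enumerate}
\item $\max_xf_x(q)\geq t$ for every $q\in W$;
\item the {\it list} $L(q)=\{x\colon f_x(q)>0\}$ has at most $N$ elements for
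every $q\in W$;
\item $\nu\{f_x>0\}\leq1/2$ for every $x\in Z$.
\end{enumerate}
\end{defin}

The size of $Z$ is unrestricted. We give three lower bounds on $N$, one for
each kind of geometry.

\begin{lemma}
\label{general}
Every $(t,N)$-selective family has $\log N\geq t/(10s)$. In particular,
$N\geq e^{10}$.
\end{lemma}

\begin{proof}
Let $j=\lceil t/(2s)\rceil-1$, so that $2js<t$ and $j\geq t/(4s)$. By Lemma
\ref{tail},
\[1\leq\sum_x\nu\{f_x\geq t\}\leq(2/3)^j\sum_x\nu\{f_x>0\}\leq(2/3)^jN.\]
It suffices to note that $\log(3/2)>2/5$.
\end{proof}

\begin{lemma}
\label{negative}
Let $(f_x)$ be $(t,N)$-selective, with $\bar f_x\leq t/2-D$ for all $x$,
where $D\geq4s$. Suppose that
\[|f_x(q)-\langle v_x,\psi(q)\rangle-b_x|\leq s\qquad(x\in Z,\ q\in W)\]
for some numbers $b_x$ and vectors $v_x,\psi(q)$ of a Hilbert space with
$|v_x|\leq1$ and $|\psi(q)|\leq\rho$. Then
$\log N\geq2^{-16}\,t^2D^2/(s^2\rho^2)$.
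\end{lemma}

\begin{proof}
After projecting $\psi$, we may assume that the $v_x$ span the Hilbert
space. Let $\gamma$ be a standard Gaussian vector in it. Put
$\eta=t/\sqrt{32\log(4N)}$, let $\chi(a)$ be the point of $[-t/4,t/4]$
nearest to $a$, and set
\[h(q,\gamma)=\max_{x\in Z}\left[f_x(q)+\chi(\eta\langle\gamma,v_x\rangle)\right].\]
Let $z=z(q,\gamma)$ be the first maximiser in a fixed ordering of $Z$. Then
$f_z(q)\geq t/2$, and so $z\in L(q)$. Let $I=I(q,\gamma)$ be the indicator
of the event $|\eta\langle\gamma,v_z\rangle|<t/4$. A union bound over $L(q)$
gives
\[\E I\geq1-2Ne^{-t^2/(32\eta^2)}=1/2.\]

For fixed $q$ the function $h(q,\cdot)$ is Lipschitz, with gradient
$\eta Iv_z$ almost everywhere. By Gaussian integration by parts, the vector
$m(q)=\E[Iv_z]$ satisfies $\eta\,m(q)=\E[h(q,\gamma)\gamma]$. The coordinates
of $\gamma$ are orthonormal in $L^2$, so Bessel's inequality gives
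\[\eta^2|m(q)-\bar m|^2\leq\E\left(h(q,\gamma)-\bar h(\gamma)\right)^2.\]
For fixed $\gamma$ the function $h(\cdot,\gamma)$ is 1-Lipschitz. Integrating
in $q$ and using Lemma \ref{tail}, we obtain
$\int|m-\bar m|^2d\nu\leq64s^2/\eta^2$.

On the other hand, we always have
$\langle v_z,\psi(q)-\bar\psi\rangle\geq f_z(q)-\bar f_z-2s\geq D/2$. Hence
\[\frac D4\leq\int\langle m,\psi-\bar\psi\rangle\,d\nu
=\int\langle m-\bar m,\psi\rangle\,d\nu\leq\frac{8s\rho}\eta.\]
This says that $\log(4N)\geq2^{-15}t^2D^2/(s^2\rho^2)$, and $N\geq4$ by Lemma
\ref{general}.
\end{proof}

\begin{lemma}
\label{euclid}
Let $W$ lie in the ball of radius $\rho\geq t$ about the origin of a Hilbert
space. Let $f_x(q)=\langle v_x,q\rangle+b_x$, with $|v_x|\leq1$, be a
$(t,N)$-selective family. Then, for an absolute constant $c>0$,
\[\log N\geq\frac{c\,t^2}{s^2\log(e\rho/t)}.\]
\end{lemma}

\begin{proof}
Put $\eta=10s$. We may assume that
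\begin{equation}
Ne^{-t^2/(32\eta^2)}\leq1/10,
\label{small}
\end{equation}
for otherwise $2\log N\geq\log(10N)\geq t^2/(3200s^2)$. Let $\pi$ be the
orthogonal projection onto the span $H$ of the $v_x$. The $f_x$ are defined
on the whole Hilbert space, and $f_x\circ\pi=f_x$.

(1) {\it A noisy report of the query.} Given $q\in W$, take a centred
Gaussian vector $w\in H$ with covariance $\eta^2\,\mathrm{Id}$ and form
$Y=(y,S)$, where
\[y=\pi q+w,\qquad S=\{x\in L(q)\colon f_x(y)>t/2\}.\]
We claim that if $|q-q'|<2s$, then the laws of the reports $Y$ and $Y'$ of
$q$ and $q'$ are within $1/3$ in total variation.

The laws of $y$ and $y'$ are within $|q-q'|/(2\eta)\leq1/10$, so we can couple
them to differ with probability at most $1/10$. Suppose that $y=y'$ and
$x\in S\setminus S'$. Then $x\in L(q)\setminus L(q')$, so $f_x(q)\leq2s$ and
$\langle v_x,w\rangle>t/2-2s\geq t/4$. By (\ref{small}), the probability
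that $\langle v_x,w\rangle>t/4$ for some $x\in L(q)$ is at most $1/10$. The
same applies to $S'\setminus S$. Thus $Y\neq Y'$ with probability at most
$3/10$.

(2) {\it A random walk with a spectral gap.} Draw $q$ from $\nu$ and produce
its report $Y$. Then draw $q'$ afresh from the conditional law of $q$ given
$Y$. The triples $(q,Y,q')$ and $(q',Y,q)$ have the same law. So
$PF(q)=\E[F(q')\mid q]$ defines a self-adjoint Markov operator on
$L^2(\nu)$. It is positive semidefinite, because
$\langle F,PF\rangle=\E\big(\E[F(q)\mid Y]^2\big)$.

Let $\nu(A)\leq1/2$ and $a(Y)=\Prob(q\in A\mid Y)$. For $p\in W$ let $u(p)$
be the probability that a report of $p$ satisfies $a(Y)>1/2$. Then
\begin{align*}
\delta:=\int|\one_A-u|\,d\nu&=\E\min\{a,1-a\}\\
&\leq2\E\,a(1-a)=2\Prob(q\in A,\ q'\notin A).
\end{align*}
The set $A_1=A\cap\{u\geq2/3\}$ has measure at least $\nu(A)-3\delta$. By
step (1), $u\geq1/3$ on $\Nb_{2s}(A_1)$, so
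$\nu(\Nb_{2s}(A_1)\setminus A)\leq3\delta$. Expansion now gives
$\frac32(\nu(A)-3\delta)\leq\nu(A)+3\delta$, that is,
$\delta\geq\nu(A)/15$. Hence
\[\Prob(q\in A,\ q'\notin A)\geq\nu(A)/30.\]
Cheeger's inequality for general state spaces \cite{LS} states that a
reversible chain with $\Prob(q\in A,\ q'\notin A)\geq k\,\nu(A)(1-\nu(A))$
for all $A$ has spectral gap at least $k^2/8$. Together with positivity,
this shows that
\begin{equation}
\|PF\|_2\leq e^{-1/7200}\|F\|_2\qquad\mbox{whenever }\bar F=0.
\label{gap}
\end{equation}

(3) {\it The best index stays on the list.} Let
$T=\lceil7200\log(4\rho/t)\rceil$, and run the stationary chain
$q_0,Y_0,q_1,\dots,Y_{T-1},q_T$, where $Y_i=(y_i,S_i)$. By the symmetry in
step (2), $S_i\subseteq L(q_{i+1})$ almost surely. Put
\[U_i=\sum_{j<i}(y_j-\pi q_j),\qquad V_i=\sum_{j<i}(y_j-\pi q_{j+1}),\]
so that
\begin{equation}
\pi q_i=\pi q_0+U_i-V_i,\qquad y_i=\pi q_0+U_{i+1}-V_i.
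\label{fb}
\end{equation}
The vector $U_i$ is centred Gaussian with covariance $i\eta^2\,\mathrm{Id}$,
and is independent of $q_0$. The segment $q_0,Y_0,\dots,q_i$ has the same
law as its reversal. Therefore $V_i$ has the same Gaussian law, and is
independent of $q_i$.

Choose $z=z(q_0)$ with $f_z(q_0)\geq t$. Let $\mathcal E$ be the event that
for all $1\leq i\leq T$
\[\langle v_z,U_i\rangle\geq-t/8\qquad\mbox{and}\qquad
\max_{x\in L(q_i)}\langle v_x,V_i\rangle\leq t/8.\]
By the two independence statements and a union bound,
\begin{equation}
1-\Prob(\mathcal E)\leq2NT\exp\left(-\frac{t^2}{128T\eta^2}\right).
\label{upper}
\end{equation}
Suppose $\mathcal E$ occurs. We have $z\in L(q_0)$. If $z\in L(q_i)$ and
$i<T$, then $f_z(y_i)\geq3t/4$ by (\ref{fb}), and so
$z\in S_i\subseteq L(q_{i+1})$. By induction $z\in L(q_T)$, and one more use
of (\ref{fb}) gives $f_z(q_T)\geq3t/4$.

(4) {\it Comparison.} Put $F(q)=\pi q-\int\pi p\,d\nu(p)$ and
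\[\xi=f_z(q_T)-\bar f_z=\langle v_z,F(q_T)\rangle.\]
Lemma \ref{tail} gives $\bar f_x\leq3s$ for all $x$, so $\xi\geq t/2$ on
$\mathcal E$. Also $\xi\geq-2\rho$ everywhere. Since $z$ depends on $q_0$
alone, applying (\ref{gap}) to each coordinate of $F$ yields
\[\E\xi=\E\langle v_z,P^TF(q_0)\rangle\leq e^{-T/7200}\rho\leq t/4.\]
Consequently $1-\Prob(\mathcal E)\geq(t/4)/(t/2+2\rho)\geq t/(10\rho)$. Write
$\Lambda=\log(e\rho/t)\geq1$. Comparing with (\ref{upper}), we find
\[\log N\geq\frac{t^2}{12800\,Ts^2}-\log\frac{20T\rho}t
\geq\frac{c_1t^2}{s^2\Lambda}-C_1\Lambda\]
with absolute constants $c_1,C_1>0$. This proves the lemma if
$t/s\geq\Lambda\sqrt{2C_1/c_1}$. In the opposite case $t^2/(s^2\Lambda)$ is
at most a constant multiple of $t/s$, and Lemma \ref{general} applies.
\end{proof}

\section{Query instability: bounds and extremal workloads}

\begin{thm}
\label{main}
There is an absolute constant $c>0$ with the following property. Let
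$(\Omega,d,\mu,X)$ be a workload, let $s>0$ satisfy $\alpha(s)\leq1/10$, and
let $3200s\leq\tau\leq R$. Put $\Delta=\max\{\tau,R-M\}$, and let $K$ be any
of the following numbers that applies:
\begin{enumerate}
\item[(a)] $K=\tau/s$, for arbitrary $\Omega$;
\item[(b)] $K=\tau^2\Delta^2/(s^2R^2)$, if $\Omega$ has negative type;
\item[(c)] $K=\tau^2/(s^2\log(eR/\tau))$, if $\Omega$ is Euclidean.
\end{enumerate}
Then, for all $q$ outside a set of measure at most $\alpha(\tau)$,
\[|X\cap\Nb_{M+4\tau}(q)|\geq\min\{|X_\tau|,\ e^{cK}\}.\]
If $M+\tau\leq R$, the right-hand side can be replaced by $e^{cK}$.
\end{thm}

\begin{proof}
For a positive integer $N$ consider the following two situations.
\begin{enumerate}
\item[(I)] $M+\tau\leq R$, and on a set of queries $q$ of measure at least
$1/2$ we have $|X\cap\Nb_{M+\tau}(q)|\leq N$.
\item[(II)] $M+\tau>R$, and there is $Z\subseteq X_\tau$ with $|Z|=N$ such
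that $\max_{x\in Z}d(q,x)\geq R+2\tau$ on a set of measure at least $1/2$.
\end{enumerate}
We claim that either of them implies
\begin{equation}
N\geq\max\{e^{10},e^{2cK}\}.
\label{claim}
\end{equation}

Grant this for the moment. It gives $N-1>\sqrt N\geq e^{cK}$, so neither
situation occurs with $N\leq\lceil e^{cK}\rceil$. If $M+\tau\leq R$, it
follows that more than half of the queries have at least $e^{cK}$ data
points at distance less than $M+\tau$. If $M+\tau>R$, take
$Z\subseteq X_\tau$ of size $\min\{|X_\tau|,\lceil e^{cK}\rceil\}$. More than
half of the queries then have all of $Z$ at distance less than
$R+2\tau<M+3\tau$. In both cases, passing to the $\tau$-neighbourhood of this
set of queries proves the theorem.

We turn to (\ref{claim}). In situation (I) put $\sigma=1$, $r=M+\tau$ and
$Z=X$. In situation (II) put $\sigma=-1$ and $r=R+\tau$. For $x\in Z$ let
\[g_x(q)=\sigma\,(r-d(q,x)).\]
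In both situations $r\leq2R$, and each of the sets
\[\{\max_xg_x\geq\tau\},\qquad
\{q\colon|\{x\colon g_x(q)>0\}|\leq N\},\qquad
\{g_x\leq\tau-\Delta\}\ \ (x\in Z)\]
has measure at least $1/2$. For the last sets, use $R_x\geq R$ and
$\Delta=R-M$ in (I), and $R_x\leq R+\tau$ and $\Delta=\tau$ in (II).

Fix $o\in X$ with $R_o=R$, and let $G$ be the set of all $q$ satisfying
\begin{equation}
|d(q,o)-R|<s,\qquad\max_xg_x(q)>\tau-s,\qquad|\{x\colon g_x(q)>s\}|\leq N.
\label{good}
\end{equation}
By (\ref{lip}) and the definition of $\alpha$, these conditions fail on sets
of measure at most $2/10$, $1/10$ and $1/10$. Lemma \ref{prune} therefore
provides an $s$-expanding set $W\subseteq G$ with $\mu(W)\geq1/2$. Using
(\ref{lip}) again,
\begin{equation}
\nu\{g_x>s\}\leq\nu\{g_x>\tau-\Delta+s\}\leq1/5\qquad(x\in Z).
\label{rare}
\end{equation}

Delete from $Z$ every $x$ with $g_x\leq s$ throughout $W$. The conditions
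(\ref{good}) still hold on $W$. Each remaining $g_x$ takes on $W$ both a
value greater than $s$ and a value at most $s$. Whatever the sign $\sigma$,
some $q\in W$ thus has $d(q,x)\leq r+s$, and
\[d(x,o)\leq r+R+2s\leq4R\qquad(x\in Z).\]

(a) By (\ref{good}) and (\ref{rare}), the functions $f_x=g_x-s$ form a
$(\tau/2,N)$-selective family on $W$. Lemma \ref{general} gives
$N\geq e^{10}$ and $\log N\geq\tau/(20s)$.

(b) Keep the same family, with $t=\tau/2$. Lemma \ref{tail} and (\ref{rare})
give
\[\bar f_x\leq\tau-\Delta+3s\leq t/2-\Delta/8.\]
Normalise $\phi$ so that $\phi(o)=0$. Then
\[d(q,x)=d(q,o)+d(x,o)-2\langle\phi(x),\phi(q)\rangle,\]
and $d(q,o)$ is within $s$ of $R$ on $W$. So Lemma \ref{negative} applies with
\[v_x=\frac{\sigma\phi(x)}{2\sqrt R},\qquad\psi=4\sqrt R\,\phi,\qquad
\rho=6R,\qquad D=\Delta/8.\]

(c) If $r<R/2$, we are in situation (I) with $\Delta\geq R/2$. As $\Omega$ has
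negative type, part (b) already bounds $\log N$ below by a multiple of
$\tau^2/s^2$. So let $r\geq R/2$. Place the origin at $o$, and consider the
affine functions
\[f_x(q)=\frac{\sigma}{8R}\left(r^2-R^2+2\langle x,q\rangle-|x|^2\right)-2s.\]
Their gradients have norm $|x|/(4R)\leq1$. We can write
\[f_x(q)=\frac{r+|q-x|}{8R}\,g_x(q)+\sigma\,\frac{|q|^2-R^2}{8R}-2s.\]
On $W$ the coefficient of $g_x(q)$ lies in $[1/16,1]$, and the middle term
is at most $s$ in absolute value. Hence $f_x(q)>0$ implies $g_x(q)>s$, while
\[\max_xf_x\geq(\tau-s)/16-3s\geq\tau/32\geq100s.\]
The family is therefore $(\tau/32,N)$-selective, and Lemma \ref{euclid}
applies with $\rho=2R$. This proves (\ref{claim}) in all three cases.
\end{proof}

\begin{remark}
In general $X_\tau$ cannot be replaced by $X$. If $X$ consists of the centre
and one boundary point of a high-dimensional Euclidean unit ball, their
distances to a typical query are close to $1$ and $\sqrt2$.
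\end{remark}

\begin{remark}
Let $\Omega=X$ be a finite space of negative type with $R>0$, so that $M=0$.
Part (b) with $\tau=R$ gives $\alpha(c'R/\sqrt{\log|X|})>1/10$ for an absolute
constant $c'>0$. This is a form of the structure theorem of \cite{ARV}.
\end{remark}

\subsection*{Asymptotic results}
Fix $C_0\geq1$ and $0<\e\leq1/2$. Consider workloads
$(\Omega_n,d_n,\mu_n,X_n)$, with their quantities $\alpha_n$, $M_n$ and $R_n$,
subject to the following conditions.
\begin{enumerate}
\item[(1)] $\alpha_n(C_0/\sqrt n)\leq1/10$.
\item[(2)] $1/C_0\leq M_n\leq R_n\leq C_0$.
\item[(3)] $X_n$ is weakly $(M_n\e/6)$-homogeneous.
\end{enumerate}
Condition (1) replaces the normal L\'evy assumption of \cite{P}. The bound on
$R_n$ is an addition, and is automatic for domains of bounded diameter. The
other conditions are those of \cite{P}.

\begin{corol}
\label{asymp}
There are $c,C>0$, depending only on $C_0$, such that the following holds
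under {\rm (1)--(3)} when $n\geq C/\e^2$. Outside a set of queries $q$ of
measure at most $2\alpha_n(M_n\e/6)$, the number of data points at distance
less than $(1+\e)d_{X_n}(q)$ from $q$ is at least $\min\{|X_n|,e^{cK}\}$.
Here
\[K=\e\sqrt n,\qquad K=\e^4n,\qquad K=\frac{\e^2n}{\log(1/\e)}\]
for arbitrary domains, domains of negative type and Euclidean domains
respectively.
\end{corol}

\begin{proof}
Apply Theorem \ref{main} with $s=C_0/\sqrt n$ and $\tau=M_n\e/6$. Outside a
further set of measure $\alpha_n(\tau)$ we have $d_{X_n}>M_n-\tau$, and then
$(1+\e)d_{X_n}>M_n+4\tau$.
\end{proof}

The exceptional measure is at most $1/5$. It tends to zero if the domains
form a L\'evy family, that is, if $\alpha_n(r)\to0$ for each $r>0$.

\begin{corol}
\label{dimension}
Assume {\rm (2)}, {\rm (3)} and $\dim_\alpha(\Omega_n)\geq n$. Then the
conclusion of Corollary \ref{asymp} holds, with an exceptional set of
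measure $O(1/(\e\sqrt n))$.
\end{corol}

\begin{proof}
For $r\leq1$ we have $r\alpha_n(r)\leq\int_0^1\alpha_n\leq1/(2\sqrt n)$. Take
$r=5/\sqrt n$ to obtain (1), and $r=\e/(6C_0)$ to bound the exceptional set.
\end{proof}

\begin{corol}
\label{convex}
Let $\Omega_n\subseteq\R^n$ be convex bodies whose uniform measures have
identity covariance, with the distance $|p-q|/\sqrt n$. Under {\rm (2)} and
{\rm (3)}, all queries $q$ outside a set of measure $o(1)$ have at least
\[\min\left\{|X_n|,\ \exp\left(c\e^2n/\log(1/\e)\right)\right\}\]
data points at distance less than $(1+\e)d_{X_n}(q)$.
\end{corol}

\begin{proof}
The Kannan--Lov\'asz--Simonovits conjecture, recently proved (see
\cite[Theorem 1.1]{BKL}), states that $\Var f\leq C\int|\nabla f|^2d\mu$ for
every log-concave probability measure $\mu$ with identity covariance, where
$C$ is absolute. By (\ref{var}), $\alpha_n(r)\leq2C/(nr^2)$, and Corollary
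\ref{asymp} applies.
\end{proof}

This is our only use of \cite{BKL}. We now show that the first and third
exponents in Corollary \ref{asymp} cannot be improved. In both examples
$\alpha_n(r)=O(1/(nr^2))$, so the domains form L\'evy families with
concentration dimension at least a constant multiple of $n$. Both satisfy
(1)--(3) for large $n$ with an absolute constant $C_0$.

\begin{example}[Histograms]
\label{simplex}
For each $0<\e\leq1/10$ there are datasets in the simplex with
\[|X_n|\leq\exp\left(36\,\e^2n/\log(1/\e)\right)\]
such that, with probability tending to one, the ball of radius
$(1+\e)d_{X_n}(q)$ holds only $o(|X_n|)$ data points.

Let $\Omega_n=\{q\in[0,\infty)^n\colon\sum q_i=n\}$, with the uniform measure
and the norm $\|q\|^2=\frac1n\sum q_i^2$. A random query can be written as
$q=\zeta/S$, where $\zeta_1,\dots,\zeta_n$ are independent standard
exponential variables and $S$ is their average. Moreover, $q$ is independent
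of $S$. Hence
\[\E\|q-\zeta\|^2=\E(1-S)^2\,\E\|q\|^2\leq2/n.\]
Let $f$ be 1-Lipschitz on $\Omega_n$, and extend it to $\R^n$ with the same
Lipschitz constant. The product exponential measure satisfies
$\Var f\leq4\int|\nabla f|^2$ \cite{BL}, so $\Var f(\zeta)\leq4/n$. Therefore
$\Var f(q)\leq(2+\sqrt2)^2/n$, and $\alpha_n(r)\leq24/(nr^2)$ by (\ref{var}).
In the other direction, the 1-Lipschitz function $q_1/\sqrt n$ and the
formula $\mu_n\{q_1>a\}=(1-a/n)^{n-1}$ show that
$\alpha_n(r)\geq\exp(-(1+o(1))r\sqrt n)$ for fixed $r$. So this is not a
normal L\'evy family.

Put
\[b=\lceil1/\e\rceil,\quad h=\sum_{i=2}^b\frac1i,\quad
\theta_0=\left(\frac{3\e}h\right)^2,\quad j=\lfloor\theta_0n\rfloor,\quad
\theta=\frac jn.\]
Then $h\geq\frac12\log b>1$ and $jb\leq n$. Fix $j$ disjoint blocks of $b$
coordinates. For every set $J$ formed by one coordinate from each block, let
\[x_J=(1-\sqrt\theta)\one+\theta^{-1/2}\one_J\in\Omega_n,\]
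and let $X_n$ consist of these points. Then
$\log|X_n|=j\log b\leq36\e^2n/\log b$. Permutations of coordinates within the
blocks act transitively on $X_n$, so all the $R_x$ coincide. We have
\[\|q-x_J\|^2=\|q-\one\|^2+1-\theta-
2\sqrt\theta\cdot\frac1j\sum_{i\in J}(q_i-1).\]
By the law of large numbers $\|q-\one\|^2\to1$ in probability, and for a
fixed choice of $J$ the average on the right tends to $0$. Its maximum over
$J$ tends to $h$, because the largest of $b$ independent exponential
variables has mean $h+1$. Thus, in probability,
\[\|q-x_J\|^2\to2-\theta_0,\qquad d_{X_n}(q)^2\to2-\theta_0-6\e>1.\]
This verifies (2). Finally,
\[(1+\e)^2(2-\theta_0-6\e)\leq2-\theta_0-\e,\]
so a given $x_J$ lies in the ball with probability $o(1)$. By symmetry this
probability is the expected proportion of $X_n$ in the ball, and Markov's
inequality completes the argument.
\end{example}

The simplex is therefore extremal in Corollary \ref{convex} as well, up to
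the value of $c$. Since it has negative type, the factor $n$ in the second
exponent of Corollary \ref{asymp} is also optimal.

\begin{example}[Expanders]
\label{expander}
For each sufficiently small $\e>0$ there are workloads, indexed by an
infinite set of values of $n$, with $|X_n|\leq\exp(C\e\sqrt n)$ for an absolute
constant $C$, such that the same ball again holds only $o(|X_n|)$ data points
with probability tending to one.

Take a sequence of connected $6$-regular Cayley graphs of growing size with
a uniform spectral gap \cite{LPS}. Let $\Omega$ be the vertex set of one of
them, with the uniform measure. Put $m=\log|\Omega|$ and
$n=\lceil m^2\rceil$, and let $d$ be the graph distance divided by $m$. The
spectral gap bounds the variance of 1-Lipschitz functions by $O(1/n)$, and
the diameter by an absolute constant $A\geq1$. So (\ref{var}) gives (1), and
transitivity gives (3) for every dataset.

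Let $v(r)$ be the measure of a closed ball of radius $r$. Then $v(0)=e^{-m}$
and
\[v(r+r')\leq7^{\lceil r'm\rceil}v(r)\leq7e^{2r'm}v(r).\]
The common value $R$ of the $R_x$ satisfies $v(R)\geq1/2$, so
$1/2-o(1)\leq R\leq A$. Let $\e\leq1/(20A)$ and $r=R-2A\e$. Then
$v(r)\geq e^{-4A\e m}/14$. For a random set $X$ of $\lceil m/v(r)\rceil$
vertices, the expected measure of $\{d_X>r\}$ is at most $e^{-m}$. Fix an $X$
that achieves this bound. For large $m$ we have
$|X|\leq e^{5A\e m}\leq e^{m/4}$. Hence
\[\mu\{d_X\leq1/4\}\leq|X|\,v(1/4)\leq7e^{-m/4},\]
so $M\geq1/4$ and (2) holds. For all queries outside a set of measure
$e^{-m}$,
\[(1+\e)d_X(q)\leq(1+\e)r\leq R-A\e.\]
The expected proportion of $X$ within distance $R-A\e$ of a query is
$v(R-A\e)\leq\alpha(A\e)=o(1)$, and Markov's inequality applies as before.
\end{example}

\section{Conclusion}

For weakly homogeneous data at unit scale, a concentration dimension of $n$
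forces a number of near neighbours exponential in $n$ (or the whole dataset)
for every metric of negative type. The Gaussian tails assumed in \cite{P}
are needed for this only outside that class, where the exponent can fall to
order $\sqrt n$. In Euclidean domains their entire contribution is a factor
of order $\log(1/\e)$ in the exponent.

We have not determined the dependence on $\e$ for negative type. The optimal
exponent lies between constant multiples of $\e^4n$ and
$\e^2n/\log(1/\e)$, and the case of $\ell_1$ is of particular interest. We
also do not know whether an exponent linear in $n$ persists for subsets of
$\ell_p$ with $2<p<\infty$. Finally, our bounds concern the size of the
answer to a range query of radius $(1+\e)d_X(q)$. They place no restriction
on the time needed to find a single near neighbour.

\end{document}
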